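# Repair Depth and Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning can make independent variables look dependent, and $d$-separation says when this is possible. Zhang, Luo, Bielicke, Jun, and Chlipala recently characterized $d$-separation by a process that perturbs one variable and then repairs the conditioned variables in rounds. We ask what the *number* of rounds means for a study that only observes, and we show that it determines the worst-case selection bias exactly. Suppose a perturbation of $u$ needs $k\ge1$ repair rounds to reach $v$, and the stratum under study has probability $p$. Then the singular values of a normalized dependence matrix of $u$ and $v$ satisfy
$$\sum_j \sigma_j^{2/k}\le p^{-1/k}-1 .$$
In every causal diagram, up to closure, this is the only constraint on them. No assumption is made on the mechanisms or on the sizes of the finite domains. The result gives a test that can falsify a diagram using two variables that are $d$-*connected*. It also shows that long-range selection bias is quantized: when $p\ge x^k$, the largest possible mutual information tends to $\ln\lfloor 1/x\rfloor$ as $k$ grows.

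## 1 Introduction

A study that keeps only some of its subjects can be read as a program with assertions. It draws an individual, runs the mechanisms of the world, and discards the run unless every conditioned variable has its prescribed value. The surviving runs may show associations that no mechanism produced. The usual static analysis for this hazard, $d$-separation, either certifies that no such association can appear or issues a warning. The warning does not say how large the association could be.

Consider a medical study of an exposure $u$ and an outcome $v$, both binary, in which subjects must pass two screenings. The exposure affects the first screening, the outcome affects the second, and an unmeasured trait affects both:
$$u\to z_1\leftarrow w\to z_2\leftarrow v. \tag{1}$$
Suppose that 81% of the subjects pass and that half of those who pass are exposed. Among them, the risk of the outcome differs by 15 percentage points between the exposed and the unexposed. Since $u$ and $v$ are $d$-connected given $\{z_1,z_2\}$, a skeptic may attribute the difference to selection. Our theorem rules out this explanation. Whatever the trait is and however the screenings work, diagram (1) can produce a difference of at most $1/9$.

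The argument combines two ideas.

1. *Semantic separation* [19] describes $d$-connection operationally. One changes $u$, repairs the conditioned variables, repairs the effects of those repairs, and finally checks whether $v$ has moved. We count the rounds this takes. They divide the world's independent sources of randomness into layers.
2. *Spectral measures of dependence* [2, 18] describe a joint distribution by the singular values of a conditional-expectation operator. We factor this operator along the layers and bound each factor by the odds that a run is discarded there.

The resulting inequality is sharp for every diagram and every stratum probability. The extremal worlds use the same mechanisms with which Zhang et al. witness $d$-connection.

We first recall their semantics, then define repair depth and state the main theorem. Next we derive its consequences for observational studies. The two directions of the proof follow, with the remaining proofs in the appendices.

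## 2 Background

### 2.1 Causal Diagrams

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a finite DAG, $Z\subseteq\mathcal V$, and $u,v\notin Z$ are distinct nodes. Paths have no repeated nodes and may use edges in either direction. An internal node of a path is a *collider* if both adjacent edges point into it. A path is *$d$-connected given $Z$* if no noncollider is in $Z$ and every collider has a descendant in $Z$, possibly itself. The nodes $u$ and $v$ are *$d$-separated* if no such path joins them.

A *graph function* $f$ over a finite domain $\mathcal X$ computes each node $w$ from its parents and an unobserved term $U(w)\in\mathcal X$. We write $f_U(w)$ for the resulting value. The domain is part of the choice of $f$ and may be arbitrarily large. Given values $A_Z:Z\to\mathcal X$, an assignment $U$ *properly conditions* on $Z$ if $f_U(z)=A_Z(z)$ for all $z\in Z$.

### 2.2 Semantic Separation

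The next two definitions are from [19].

**Definition 2.1.** The set $\mathrm{Anc}(w)$ of **unblocked ancestors** of $w$ consists of $w$ and every node having a directed path to $w$ on which all nodes other than $w$ lie outside $Z$.

**Definition 2.2.** A **repair sequence** for $f$ and $A_Z$ is a list $U_0,\dots,U_\ell$, with $1\le\ell\le|\mathcal V|+1$, such that:

1. $U_0$ and $U_\ell$ properly condition on $Z$.
2. $U_1$ differs from $U_0$ only on $\mathrm{Anc}(u)$, and $f_{U_1}(u)=f_{U_\ell}(u)$.
3. For $i\ge2$, each node where $U_i$ and $U_{i-1}$ differ belongs to a set $\mathrm{Anc}(z)$, $z\in Z$, on which $U_{i-1}$ and $U_{i-2}$ are not identical.

The nodes $u$ and $v$ are **semantically separated** if $f_{U_0}(v)=f_{U_\ell}(v)$ for every $f$, every $A_Z$, and every repair sequence.

The main theorem of [19] is that semantic separation and $d$-separation coincide.

## 3 A Quantitative Characterization of Connection Under Conditions

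### 3.1 Random Worlds

A *random world* consists of a graph function $f$, values $A_Z$, and a distribution under which the terms $U(w)$ are independent. Its *stratum* $E$ is the event that $U$ properly conditions on $Z$. We assume $p=\mathbf P(E)>0$. Let $Q$ be the joint law of $f_U(u)$ and $f_U(v)$ given $E$, with marginals $Q_u$ and $Q_v$.

We also need a second way to evaluate the graph. The *frozen value* $\bar f_U(w)$ is computed by the same recursion as $f_U(w)$, except that every parent $z\in Z$ supplies the constant $A_Z(z)$.

**Lemma 3.1.** *The value $\bar f_U(w)$ depends only on the restriction of $U$ to $\mathrm{Anc}(w)$. An assignment $U$ properly conditions on $Z$ if and only if $\bar f_U(z)=A_Z(z)$ for all $z\in Z$. In that case $\bar f_U=f_U$.*

*Proof.* The set $\mathrm{Anc}(w)$ is the union of $\{w\}$ and the sets $\mathrm{Anc}(w')$ for parents $w'\notin Z$. The first claim follows by induction in topological order.

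Now assume either of the two conditions. If $\bar f_U$ and $f_U$ agree at the parents of $w$, then each parent $z\in Z$ has value $A_Z(z)$. The two evaluations of $w$ therefore receive the same arguments. By induction $\bar f_U=f_U$, which gives the other condition. ∎

Let $\pi$ be the law of $\bar f_U(v)$ without conditioning. This is the law of $v$ under the intervention $\mathrm{do}(Z=A_Z)$. If $v$ has no ancestor in $Z$, as in (1), it is simply the law of $v$ in the population. By Lemma 3.1, $Q_v(b)>0$ implies $\pi(b)>0$.

**Definition 3.2.** The **bias spectrum** $\sigma_1\ge\sigma_2\ge\cdots$ of a random world is the list of singular values, padded with zeros, of the matrix
$$C(a,b)=\frac{Q(a,b)-Q_u(a)Q_v(b)}{\sqrt{Q_u(a)\,\pi(b)}},\qquad Q_u(a)>0,\ \pi(b)>0 .$$

In the orthonormal bases of rescaled indicator functions, $C$ is the matrix of the operator
$$L^2(\pi)\to L^2(Q_u),\qquad g\mapsto \mathbf E_Q[g(v)\mid u]-\mathbf E_Q[g(v)]. \tag{2}$$
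The spectrum is zero exactly when $u$ and $v$ are independent in the stratum. Its first entry is a standardized effect size: $\sigma_1$ is the largest standard deviation of the regression $\mathbf E_Q[g(v)\mid u]$ over scores $g$ with variance at most one under $\pi$.

### 3.2 Defining Repair Depth

The first step of a repair sequence perturbs $u$. The other $\ell-1$ steps are its *repair rounds*.

**Definition 3.3.** The **repair depth** $k$ of $u$ and $v$ given $Z$ is the least number of repair rounds in a sequence with $f_{U_0}(v)\ne f_{U_\ell}(v)$, over all $f$ and $A_Z$. It is infinite if $u$ and $v$ are semantically separated.

**Example 3.4.** In diagram (1), let $z_1$ test whether $u=w$ and let $z_2$ test whether $w=v$. After $u$ changes, one round repairs $z_1$ by changing $w$. A second round repairs $z_2$ by changing $v$. No world allows a shorter sequence, since the first round can reach only $\mathrm{Anc}(z_1)=\{u,w,z_1\}$. Thus $k=2$.

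In general, call $t_0,t_1,\dots,t_{j+1}$ a *relay of length $j$* if $t_0=u$, $t_{j+1}=v$, the other terms lie in $Z$, and $\mathrm{Anc}(t_i)\cap\mathrm{Anc}(t_{i+1})\neq\emptyset$ for all $i$. A relay is *induced* if nonconsecutive terms have disjoint sets of unblocked ancestors. Any relay can be made induced by deleting terms, so a shortest relay is induced.

**Proposition 3.5.** *The repair depth equals the least length of a relay. It also equals the least number of colliders on a $d$-connected path from $u$ to $v$.*

Thus $k$ can be computed by breadth-first search. The proposition refines the argument of [19] by keeping count of the steps, and it is proved in Appendix A.

### 3.3 Repair Depth Determines the Possible Spectra

**Theorem 3.6.** *Let $u$ and $v$ have repair depth $k$ given $Z$ in $\mathcal G$, where $1\le k<\infty$.*

1. *Every random world on $\mathcal G$ with stratum probability $p$ satisfies*
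$$\sum_j\sigma_j^{2/k}\le p^{-1/k}-1. \tag{3}$$
2. *Let $0<p<1$, and let $\tau_1\ge\dots\ge\tau_r>0$ satisfy $\sum_j\tau_j^{2/k}\le p^{-1/k}-1$. Then there are random worlds on $\mathcal G$ with stratum probability exactly $p$ whose bias spectra converge to $(\tau_1,\dots,\tau_r,0,0,\dots)$.*

The diagram enters only through $k$. In particular, a diagram with many $d$-connected paths has the same worst case as a diagram consisting of one path with $k$ colliders.

The two excluded depths are familiar. When $k=0$, a causal or confounding path is open and dependence needs no selection. When $k=\infty$, the variables are conditionally independent [5]. From now on we assume $1\le k<\infty$, except in the proof of Proposition 3.5.

## 4 Consequences of Repair Depth

### 4.1 Special Cases and Limiting Regimes

Keeping only the first singular value gives the worst standardized bias.

**Corollary 4.1.** *Over random worlds with stratum probability $p$, the supremum of $\sigma_1$ is $(p^{-1/k}-1)^{k/2}$.*

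This quantity falls quickly with depth:

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $p=0.5$ | 1 | 0.414 | 0.133 | 0.036 |
| $p=0.9$ | 0.333 | 0.054 | 0.0068 | 0.0007 |

A study may not know $\pi$, so we also consider a measure that depends on $Q$ alone:
$$\Delta=\sum_{a,b}\bigl|Q(a,b)-Q_u(a)Q_v(b)\bigr| .$$
For $\{0,1\}$-valued variables, $\Delta=4|\mathrm{Cov}_Q(u,v)|$. If in addition $Q_u$ is uniform, $\Delta$ is the absolute risk difference.

**Corollary 4.2.** *Every random world satisfies $\Delta\le(p^{-1/k}-1)^{k/2}$. The maximum of $p\Delta$ over all random worlds on $\mathcal G$ is exactly $2^{-k}$.*

*Proof.* By Cauchy–Schwarz,
$$\Delta=\sum_{a,b}|C(a,b)|\sqrt{Q_u(a)\pi(b)}\le\Bigl(\sum_j\sigma_j^2\Bigr)^{1/2}\le\Bigl(\sum_j\sigma_j^{2/k}\Bigr)^{k/2},$$
and (3) gives the first claim. With $x=p^{1/k}$, it follows that $p\Delta\le(x(1-x))^{k/2}\le2^{-k}$. The fair-coin world of Section 5.2 has $p=2^{-k}$ and $\Delta=1$. ∎

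Each repair round therefore halves the largest stratum in which $u$ and $v$ can be equal fair bits. At the other extreme, when few subjects are discarded, it takes two more rounds to gain a power of the discarded fraction.

**Theorem 4.3.** *Fix $k$ and put $m=\lceil k/2\rceil$. As $\varepsilon\to0$, the supremum of $\Delta$ over random worlds with $p\ge1-\varepsilon$ is $\Theta(\varepsilon^m)$. For odd $k$ it is $(4+o(1))(\varepsilon/m)^m$.*

Finally, suppose the depth grows while the fraction kept per round stays fixed. Write $I_Q(u;v)$ for the mutual information in the stratum, in nats.

**Theorem 4.4.** *Fix $0<x<1$, and put $r=\lfloor1/x\rfloor$ and $\rho=(1/x-1)/r<1$. For diagrams of repair depth $k\to\infty$,*
$$\sup_{p\,\ge\,x^k} I_Q(u;v)=\ln r+O\bigl(k\rho^{k/3}\bigr),$$
*where the implied constant depends only on $x$.*

The limit is a staircase. No information survives when more than half of the runs are kept per round. Exactly one bit can survive when $1/3<x\le1/2$, and exactly $\log_2 3$ bits when $1/4<x\le1/3$. Theorems 4.3 and 4.4 are proved in Appendices B and C.

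### 4.2 Test Oracles for Observational Studies

The test oracles of [19] apply to separated pairs. Corollary 4.2 supplies one for connected pairs: *if $\Delta>(p^{-1/k}-1)^{k/2}$, then the diagram is false.* The test uses only the law of $(u,v)$ among the retained subjects and a lower bound on the fraction retained. In the introductory example, $k=2$ and $p=0.81$, so the bound is $1/9$.

A study often conditions on baseline covariates as well, which can make $p$ very small. Such covariates need not be charged to $p$, provided that we do not count the colliders they open.

**Corollary 4.5.** *Let $W\subseteq Z$, and suppose that no node of $Z\setminus W$ is an ancestor of a node of $W$. Suppose every $d$-connected path from $u$ to $v$ has at least $h\ge1$ colliders with no descendant in $W$. Then*
$$\Delta\le(p_W^{-1/h}-1)^{h/2},\qquad p_W=\mathbf P\bigl(E\mid f_U(w)=A_Z(w)\text{ for all }w\in W\bigr).$$

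The proof is in Appendix D.

Corollary 4.2 also separates observation from experiment. Suppose an observer draws subjects independently from the population, recording $(u,v)$ for those in the stratum and a blank for the others. Replacing $Q$ by $Q_u\otimes Q_v$ changes the law of one record by $p\Delta/2\le2^{-k-1}$ in total variation. In every world, the observer therefore needs $\Omega(2^k)$ draws to distinguish the two laws. In the equality world of the next section, an experimenter exposes the connection with one perturbation and $k$ repairs.

## 5 Lower Bound: Every Admissible Spectrum Is Approached

We prove part 2 of Theorem 3.6. We first choose the mechanisms and then the distribution of the unobserved terms.

### 5.1 Wiring a Relay

The following construction is the function $f^{\mathsf{path}}$ of [19], with control over the number of colliders and with an arbitrary relation in place of equality.

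**Lemma 5.1.** *Let $t_0,\dots,t_{j+1}$ be an induced relay. There is a $d$-connected path from $u$ to $v$ with exactly $j$ colliders, the $i$-th of which has $t_i$ as a descendant. There are also distinct nodes $s_i\in\mathrm{Anc}(t_i)\cap\mathrm{Anc}(t_{i+1})$, $0\le i\le j$, with the following property. For every finite $\mathcal X\supseteq\{0,1\}$ and every $R\subseteq\mathcal X^2$, some $f$ and $A_Z$ satisfy*
$$f_U(u)=U(s_0),\qquad f_U(v)=\bar f_U(v)=U(s_j),$$
*and $U$ properly conditions on $Z$ exactly when $(U(s_{i-1}),U(s_i))\in R$ for all $1\le i\le j$.*

The proof is in Appendix A. We apply the lemma to a shortest relay, so that $j=k$, and call $s_0,\dots,s_k$ the *sources*. When $R$ is equality, we call the result an *equality world*.

### 5.2 Uniform Sources

In an equality world, let every source be uniform on $r$ values. Then $p=r^{-k}$, and in the stratum $u=v$ is uniform. The matrix $C$ is an orthogonal projection of rank $r-1$, so (3) holds with equality. Also $I_Q(u;v)=\ln r$, and for $r=2$ we have $\Delta=1$.

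### 5.3 General Construction

For a general spectrum we use one common value and $r$ rare ones. By shrinking the $\tau_j$ slightly and passing to a limit, we may assume that
$$p^{1/k}\Bigl(1+\sum_j\tau_j^{2/k}\Bigr)<1. \tag{4}$$
For small $\eta>0$, define $x>0$ by
$$x^k\Bigl(1-r\eta+\eta\sum_j\tau_j^2\Bigr)=p. \tag{5}$$
Take the equality world on $\{0,\dots,r+1\}$ with the following laws.

- Each of $s_0,\dots,s_{k-1}$ equals $0$ with probability $x$, equals $j\in\{1,\dots,r\}$ with probability $x\tau_j^{2/k}$, and otherwise equals $r+1$.
- The source $s_k$ equals each $j\in\{1,\dots,r\}$ with probability $\eta$, and otherwise equals $0$.

As $\eta\to0$ we have $x\to p^{1/k}$, so by (4) these are valid distributions for small $\eta$. The probability that all sources agree is the left side of (5), which is $p$.

The law $Q$ is diagonal. Its entries are $q_j=x^k\tau_j^2\eta/p=(1+o(1))\tau_j^2\eta$ for $1\le j\le r$, and $q_0=1-O(\eta)$. Since $\pi$ is the law of $U(s_k)$, the entry
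$$C(a,b)=\sqrt{q_a/\pi(b)}\;\bigl(\mathbf 1[a=b]-q_b\bigr)$$
tends to $\tau_a$ when $a=b\ge1$ and is $O(\sqrt\eta)$ otherwise. Thus $C\to\mathrm{diag}(0,\tau_1,\dots,\tau_r)$, and the singular values converge as required. ∎

These worlds also explain the use of $\pi$ in Definition 3.2. With $Q_v$ in its place, $\sigma_1$ would be the maximal correlation in the stratum. That equals one here, however large $p<1$ and $k$ are, because $u$ and $v$ agree on a rare event.

## 6 Upper Bound: Repair Depth Limits the Spectrum

We now prove part 1 of Theorem 3.6 for an arbitrary random world.

### 6.1 Repair Rounds Divide the World Into Layers

**Lemma 6.1.** *There are independent finite random variables $N_0,\dots,N_k$ and $\{0,1\}$-valued functions $T_1,\dots,T_k$ such that $\bar u:=\bar f_U(u)$ is a function of $N_0$, $\bar v:=\bar f_U(v)$ is a function of $N_k$, and*
$$\mathbf 1_E=\prod_{i=1}^kT_i(N_{i-1},N_i).$$

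*Proof.* Say that a list $t_0=u,t_1,\dots,t_j$, with $t_1,\dots,t_j\in Z$, *reaches* a node $a$ if consecutive terms share an unblocked ancestor and $a\in\mathrm{Anc}(t_j)$. The *level* of $a$ is the least such $j$ if there is one below $k$, and is $k$ otherwise. Let $N_i$ be the restriction of $U$ to the nodes of level $i$.

All of $\mathrm{Anc}(u)$ has level $0$. All of $\mathrm{Anc}(v)$ has level $k$, because no relay is shorter than $k$. If a list reaches one node of $\mathrm{Anc}(z)$, then appending $z$ reaches all of them. Hence each $\mathrm{Anc}(z)$, $z\in Z$, lies within levels $i-1$ and $i$ for some $1\le i\le k$. Assign $z$ to one such $i$. Let $T_i$ indicate that $\bar f_U(z)=A_Z(z)$ for every $z$ assigned to $i$, and apply Lemma 3.1. ∎

On $E$, the frozen and actual values agree. Thus $Q$ is the law of $(\bar u,\bar v)$ given $E$. The rest of the proof uses only this fact and the conclusion of Lemma 6.1.

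### 6.2 The Cost of a Single Round

We impose the constraints one at a time, starting from the end nearest $v$. Let $F_i$ be the event that $T_{i+1}=\dots=T_k=1$, so that $F_k$ is certain and $F_0=E$. Let $\mu_i$ be the law of $N_i$ and $\nu_i$ its law given $F_i$. Put
$$x_i=\mathbf P(F_{i-1}\mid F_i),\qquad \lambda_i(y)=\sum_nT_i(y,n)\,\nu_i(n).$$
Then $x_1\cdots x_k=p$. Since $N_{i-1}$ is independent of $(N_i,\dots,N_k)$, Bayes' rule gives
$$\nu_{i-1}(y)=\mu_{i-1}(y)\lambda_i(y)/x_i. \tag{6}$$
Define $K_i:L^2(\nu_i)\to L^2(\nu_{i-1})$ by
$$(K_ig)(y)=\frac1{\lambda_i(y)}\sum_nT_i(y,n)\,\nu_i(n)\,g(n).$$
By (6), $\lambda_i>0$ on the support of $\nu_{i-1}$, so this is well defined. Note that $K_i1=1$. Let $\Pi_i$ be the orthogonal projection of $L^2(\nu_i)$ onto the functions of mean zero, and let $\|\cdot\|_{\mathrm{HS}}$ denote the Hilbert–Schmidt norm.

**Lemma 6.2.** $\|K_i\Pi_i\|_{\mathrm{HS}}^2\le(1-x_i)/x_i$.

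*Proof.* The kernel of $K_i$ with respect to $\nu_i$ is $T_i(y,n)/\lambda_i(y)$. Summing over the support of $\nu_{i-1}$, and using $T_i^2=T_i$ and (6),
$$\|K_i\|_{\mathrm{HS}}^2=\sum_{y,n}\nu_{i-1}(y)\nu_i(n)\frac{T_i(y,n)}{\lambda_i(y)^2}=\sum_y\frac{\nu_{i-1}(y)}{\lambda_i(y)}=\sum_y\frac{\mu_{i-1}(y)}{x_i}\le\frac1{x_i}.$$
In an orthonormal basis containing the constant function $1$, that function contributes $\|K_i1\|^2=1$. The other basis vectors contribute $\|K_i\Pi_i\|_{\mathrm{HS}}^2$. ∎

### 6.3 Combining the Rounds

By the independence of $N_{i-1}$ from the later layers,
$$\mathbf E[g(N_k)\mid N_{i-1}=y,\,F_{i-1}]=\frac1{\lambda_i(y)}\sum_nT_i(y,n)\,\nu_i(n)\,\mathbf E[g(N_k)\mid N_i=n,\,F_i].$$
Downward induction on $i$ gives $(K_1\cdots K_kg)(y)=\mathbf E[g(N_k)\mid N_0=y,\,E]$.

Composition with $\bar v$ is an isometry $J_v:L^2(\pi)\to L^2(\nu_k)$. Composition with $\bar u$ is an isometry $J_u:L^2(Q_u)\to L^2(\nu_0)$, whose adjoint is conditional expectation given $\bar u$. The operator (2) is therefore $J_u^*\Pi_0K_1\cdots K_kJ_v$. Because $K_i$ preserves constants, $\Pi_{i-1}K_i=\Pi_{i-1}K_i\Pi_i$. Applying this identity from left to right, we can write the operator as
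$$J_u^*\,\Pi_0\,B_1B_2\cdots B_k\,J_v,\qquad B_i=K_i\Pi_i .$$
The outer factors are contractions, so they do not increase any singular value.

We now use Horn's inequality [8, §3.3]: for any $s>0$ and any matrices whose product is defined,
$$\sum_j\sigma_j(B_1\cdots B_k)^s\le\sum_j\prod_{i=1}^k\sigma_j(B_i)^s .$$
Take $s=2/k$, and then apply Hölder's inequality and Lemma 6.2:
$$\sum_j\sigma_j^{2/k}\le\prod_{i=1}^k\Bigl(\sum_j\sigma_j(B_i)^2\Bigr)^{1/k}\le p^{-1/k}\prod_{i=1}^k(1-x_i)^{1/k}.$$
Two applications of the AM–GM inequality give
$$\prod_i(1-x_i)^{1/k}\le1-\frac1k\sum_ix_i\le1-\prod_ix_i^{1/k}. \tag{7}$$
The right side is $1-p^{1/k}$, which proves (3). ∎

## 7 Related Work

Our starting point is the work of Zhang et al. [19], whose theorem distinguishes finite from infinite repair depth. Unblocked ancestors, repair sequences, and the copy-and-compare construction are theirs. Lemma 3.1 is a variant of their lemma that change originates in unblocked ancestors. They leave a probabilistic treatment to future work. The classical soundness and completeness theorems for $d$-separation [5] are likewise qualitative.

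### 7.1 The Size of Collider Bias

The study of collider bias goes back to Berkson [1]. Greenland [6] compared its size in several small diagrams and suggested that its less direct forms tend to be much weaker. Ding and Miratrix [3] studied such diagrams under linear models, and Lin et al. [11] formalized Greenland's conjectures through volumes of Gaussian parameter regions.

The closest quantitative results that we know are those of Nguyen, Dafoe, and Ogburn [14]. They give exact formulas, in terms of the model parameters, for binary variables and one conditioned collider or its child. The determinant calculation in Appendix B iterates an instance of their Theorem 1. Smith and VanderWeele [17] bound selection bias using sensitivity parameters, and Manski [12] bounds population regressions using selection probabilities. To our knowledge, no earlier result gives the worst case over all mechanisms of an arbitrary diagram as a function of the stratum probability.

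### 7.2 Information Along Chains

Finkelstein et al. [4] obtain testable inequalities for connected variables from the entropy of a bottleneck. Strong data-processing inequalities [16] give decay along a network when its channels are noisy. Theorem 3.6 needs neither small bottlenecks nor noisy mechanisms. Leverrier and García-Patrón [10] bound the probability of establishing a secret bit across a chain whose links are given biased bits.

The use of singular values to measure dependence is classical [2, 18]. The integer in Theorem 4.4 is reminiscent of the role of zero-error codes in long line networks [15]. The convexity step in its proof is an approximate version of a known bound on information in terms of dimension, which Matsumoto and Kimura [13] relate to Minkowski asymmetry.

## 8 Limitations and Future Work

Our results concern finite domains and a single stratum. The restriction to one stratum matters. If the colliders in a chain report the parities of adjacent fair bits, then each of the $2^k$ strata makes $u$ determine $v$, so the average over strata does not decay. The proofs have not been mechanized.

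Two questions remain open.

- Theorem 3.6 is exact for the spectrum, but we have not determined the worst $\Delta$ at every $p\in(2^{-k},1)$. It lies between the bound of Corollary 4.2 and the square of that bound. For the lower estimate, let each collider of the fair-coin world accept unequal inputs with probability $\gamma$. Then $p=((1+\gamma)/2)^k$ and $\Delta=((1-\gamma)/(1+\gamma))^k=(p^{-1/k}-1)^k$.
- The extremal worlds test equality. If the mechanisms are required to be monotone, the worst case may depend on more of the diagram than its repair depth.

## Appendix A: Relays, Paths, and Repair Sequences

*Proof of Lemma 5.1.* Write $S_i=\mathrm{Anc}(t_i)$. Consecutive terms of an induced relay are distinct, and the only node of $Z$ that can lie in $S_i$ is $t_i$. Hence $S_i\cap S_{i+1}$ contains no node of $Z$. We also use the fact that $w\in S_i\setminus Z$ implies $\mathrm{Anc}(w)\subseteq S_i$.

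Let $s_i$ be the last node of $S_i\cap S_{i+1}$ in a fixed topological order. Choose directed paths $P_i^-$ from $s_i$ to $t_i$ and $P_i^+$ from $s_i$ to $t_{i+1}$, each avoiding $Z$ except possibly at its last node. These paths may have length zero if $s_0=u$ or $s_j=v$.

We claim that a node $w\ne s_i$ of $P_i^-$ lies in $S_i$ and in none of the other sets. It lies in $S_i$ by the rest of the path. It is not in $S_{i+1}$, by the choice of $s_i$. If it were in $S_{i-1}$, then $w\notin Z$ and $s_i\in\mathrm{Anc}(w)\subseteq S_{i-1}$, contradicting $S_{i-1}\cap S_{i+1}=\emptyset$. The remaining sets are disjoint from $S_i$. Symmetrically, the nodes of $P_i^+$ other than $s_i$ lie only in $S_{i+1}$. The node $s_i$ itself lies in exactly $S_i$ and $S_{i+1}$.

It follows that the chosen paths meet in only two ways. The paths $P_i^-$ and $P_i^+$ share just $s_i$. The paths $P_{i-1}^+$ and $P_i^-$ share $t_i$ and possibly other nodes, but neither starting node. Let $c_i$ be the first node of $P_{i-1}^+$ on $P_i^-$, and discard the part of $P_{i-1}^+$ after $c_i$. We obtain a path
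$$u\leftarrow\cdots\leftarrow s_0\to\cdots\to c_1\leftarrow\cdots\leftarrow s_1\to\cdots\to c_j\leftarrow\cdots\leftarrow s_j\to\cdots\to v .$$
Its noncolliders avoid $Z$, and each $c_i$ has a tail along $P_i^-$ to $t_i\in Z$. So the path is $d$-connected. The tails are pairwise disjoint, and each meets the path only at its collider.

Define $f$ as follows. Each $s_i$ outputs its unobserved term. Each $c_i$ outputs $1$ if the values of its left and right neighbors on the path form a pair in $R$, and $0$ otherwise. Every other node of the path or of a tail copies its unique parent there. All remaining nodes output $1$. With $A_Z\equiv1$, this function has the stated properties. ∎

*Proof of Proposition 3.5.* A $d$-connected path with $j$ colliders gives a relay of length $j$. To see this, let $t_i$ be a nearest descendant in $Z$ of the $i$-th collider. The colliders cut the path into $j+1$ pieces, each made of two directed paths, possibly trivial, leaving a common node. For the piece numbered $i\in\{0,\dots,j\}$, that node lies in $\mathrm{Anc}(t_i)\cap\mathrm{Anc}(t_{i+1})$.

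A repair sequence that changes $v$ in $j$ rounds gives a relay of length at most $j$. By Lemma 3.1, some step $U_{i-1}\to U_i$ with $i\le j+1$ changes a term in $\mathrm{Anc}(v)$. If $i\ge2$, condition 3 of Definition 2.2 gives a set $\mathrm{Anc}(z)$ containing that node and a node changed in the preceding step. Repeating this argument leads back to the first step, whose changes lie in $\mathrm{Anc}(u)$. The $i-1$ conditioned nodes encountered, in reverse order, form the interior of a relay.

Conversely, take a shortest relay, of length $j$. Lemma 5.1 gives a $d$-connected path with $j$ colliders. Apply the lemma with $R$ equal to equality on $\{0,1\}$. For $0\le i\le j+1$, let $U_i$ be $1$ on $s_0,\dots,s_{i-1}$ and $0$ elsewhere. Both $U_0$ and $U_{j+1}$ properly condition on $Z$. Moreover $s_0\in\mathrm{Anc}(u)$, both $s_{i-1}$ and $s_i$ lie in $\mathrm{Anc}(t_i)$, and $j+1\le|\mathcal V|$. So this is a repair sequence with $j$ rounds, and it changes $v$ from $0$ to $1$. ∎

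## Appendix B: Studies That Discard Few Subjects

*Proof of Theorem 4.3.* **Upper bound.** For even $k$, Corollary 4.2 gives $\Delta=O(\varepsilon^m)$. Let $k=2m-1$. We use a two-copy form of the Cauchy–Binet composition formula (cf. [9]).

Take the layers of Lemma 6.1 and an independent copy, marked by primes. Let $\phi(a,b)$ be the sign of $Q(a,b)-Q_u(a)Q_v(b)$, and put $H=\phi(\bar u,\bar v)-\phi(\bar u,\bar v')$. Then
$$p^2\Delta=\mathbf E\Bigl[H\prod_{i=1}^kT_i(N_{i-1},N_i)\,T_i(N'_{i-1},N'_i)\Bigr].$$
Define
$$D_i=T_i(N_{i-1},N_i)\,T_i(N'_{i-1},N'_i)-T_i(N_{i-1},N'_i)\,T_i(N'_{i-1},N_i).$$
Exchanging $N_k$ with $N_k'$ preserves the distribution and negates $H$. Averaging over this exchange replaces the $k$-th factor of the product by $D_k/2$. Next, for $i=k-1,\dots,1$ in turn, exchanging $N_i$ with $N_i'$ negates $D_{i+1}$ and fixes $H$. Averaging replaces the $i$-th factor by $D_i/2$. Hence
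$$p^2\Delta=2^{-k}\,\mathbf E[H\,D_1\cdots D_k].$$

Let $\varepsilon_i=\mathbf P(T_i=0)$. We have $|H|\le2$ and $|D_i|\le1$. Since $D_i=0$ when its four indicators all equal one, $\mathbf E|D_i|\le4\varepsilon_i$. The $m$ variables $D_i$ with odd $i$ involve disjoint layers and are independent. Therefore
$$p^2\Delta\le2^{1-k}4^m\prod_{i\text{ odd}}\varepsilon_i=4\prod_{i\text{ odd}}\varepsilon_i .$$
The same independence gives $\prod_{i\text{ odd}}(1-\varepsilon_i)\ge p$. By (7) with $m$ factors, $\prod_{i\text{ odd}}\varepsilon_i\le(1-p^{1/m})^m$. For $p\ge1-\varepsilon$, this yields $\Delta\le(4+o(1))(\varepsilon/m)^m$.

**Lower bound.** Apply Lemma 5.1 to a shortest relay with $R=\{0,1\}^2\setminus\{(1,1)\}$. Let source $s_i$ equal $1$ with probability $a_i$. A union bound gives $1-p\le\sum_{i=1}^ka_{i-1}a_i$. As a $2\times2$ matrix,
$$pQ=M_0JM_1J\cdots JM_k,\qquad M_i=\begin{pmatrix}1-a_i&0\\0&a_i\end{pmatrix},\quad J=\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$
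Thus $\Delta=4|\det Q|=4p^{-2}\prod_{i=0}^ka_i(1-a_i)$.

If $k=2m$, take $a_i=1/2$ for even $i$ and $a_i=\varepsilon/m$ for odd $i$. Then $1-p\le\varepsilon$ and $\Delta=\Omega(\varepsilon^m)$.

If $k=2m-1$, fix $0<\theta<1$, and for $0\le j<m$ take
$$a_{2j}=\varepsilon^{(j+1)/(m+1)},\qquad a_{2j+1}=\frac{\theta\varepsilon}{m\,a_{2j}} .$$
All the $a_i$ tend to zero, with $a_{2j}a_{2j+1}=\theta\varepsilon/m$ and $a_{2j+1}a_{2j+2}=o(\varepsilon)$. So $1-p\le\varepsilon$ for small $\varepsilon$, and $\Delta=(4+o(1))(\theta\varepsilon/m)^m$. Letting $\theta\to1$ completes the proof. ∎

## Appendix C: The Information Staircase

*Proof of Theorem 4.4.* The uniform world of Section 5.2 has $p=r^{-k}\ge x^k$ and $I_Q(u;v)=\ln r$. It remains to prove the upper bound. Fix a world with $p\ge x^k$, and let $q_a$ be the law of $v$ given $u=a$ under $Q$. Put $\eta=(r\rho^k)^{1/3}$, and assume that $k$ is large enough that $(2r+1)\eta<1/2$.

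**The conditional laws lie near a space of low dimension.** By (3), $\sum_j\sigma_j^{2/k}\le r\rho$. Hence $\sigma_j^{2/k}\le\rho$ for $j\ge r$, and
$$\sum_{j\ge r}\sigma_j^2\le\rho^{k-1}\sum_j\sigma_j^{2/k}\le\eta^3 .$$
Let $\hat C$ consist of the first $r-1$ terms of a singular value decomposition of $C$. Define
$$\hat q_a(b)=Q_v(b)+\hat C(a,b)\sqrt{\pi(b)/Q_u(a)} .$$
These vectors lie in an affine space of dimension at most $r-1$. The same formula with $C$ in place of $\hat C$ gives $q_a$, so Cauchy–Schwarz yields
$$\sum_aQ_u(a)\,\|q_a-\hat q_a\|_1^2\le\|C-\hat C\|_{\mathrm{HS}}^2\le\eta^3 .$$
Call $a$ *good* if $\|q_a-\hat q_a\|_1\le\eta$. By Markov's inequality, the other values have total $Q_u$-mass at most $\eta$.

**One distribution nearly dominates them.** Let $\mathcal K$ be the convex hull of the $\hat q_a$ for good $a$, and let $\hat c$ be its centroid. The Minkowski–Radon inequality [7] states that a compact convex set $\mathcal K$ of dimension $d$ with centroid $\hat c$ satisfies $\hat c-\mathcal K\subseteq d(\mathcal K-\hat c)$. Here $d\le r-1$, so for each good $a$ there is a point $\hat w_a\in\mathcal K$ with
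$$r\hat c=\hat q_a+(r-1)\hat w_a .$$
Write $\hat c$ and $\hat w_a$ as convex combinations of the good vectors $\hat q_{a'}$, and replace each $\hat q_{a'}$ by $q_{a'}$. This gives probability distributions $c$ and $w_a$ within $\ell^1$-distance $\eta$ of $\hat c$ and $\hat w_a$. Hence $\|q_a+(r-1)w_a-rc\|_1\le2r\eta$. Since $w_a\ge0$, the positive part of $q_a-rc$ has mass at most $2r\eta$. Including the values that are not good,
$$\xi:=\sum_{a,b}Q_u(a)\bigl(q_a(b)-rc(b)\bigr)_+\le(2r+1)\eta .$$

**The excess carries little information.** By Lemma 6.1, $\bar u$ and $\bar v$ are independent before conditioning. Thus $pQ(a,b)\le\mathbf P(\bar u=a)\,\pi(b)$, and
$$\mathbf E_Q\Bigl[\frac{q_u(v)}{\pi(v)}\Bigr]=\sum_{a,b}q_a(b)\frac{Q(a,b)}{\pi(b)}\le\frac1p. \tag{8}$$
Extend $Q$ by a flag $Y\in\{0,1\}$ with $Q(v=b,Y=0\mid u=a)=\min\{q_a(b),rc(b)\}$. Then $Q(Y=1)=\xi$. Define a distribution $M$ by $M(b,0)=(1-\xi)c(b)$ and $M(b,1)=\xi\pi(b)$. Nonnegativity of relative entropy gives
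$$I_Q(u;v)\le I_Q(u;v,Y)\le\mathbf E_Q\ln\frac{Q(v,Y\mid u)}{M(v,Y)} .$$
When $Y=0$, the ratio is at most $r/(1-\xi)$, which settles the case $\xi=0$. When $Y=1$, it is at most $q_u(v)/(\xi\pi(v))$, whose mean given $Y=1$ is at most $1/(\xi^2p)$ by (8). By Jensen's inequality,
$$I_Q(u;v)\le(1-\xi)\ln\frac r{1-\xi}+\xi\ln\frac1{\xi^2p}\le\ln r+\xi+2\xi\ln\frac1\xi+\xi k\ln\frac1x .$$
Since $\xi=O(\rho^{k/3})$, the right side is $\ln r+O(k\rho^{k/3})$. ∎

## Appendix D: Conditioning on Baseline Covariates

*Proof of Corollary 4.5.* Define levels as in Lemma 6.1, but count only the terms $t_1,\dots,t_j$ that lie outside $W$, and cap the level at $h$. The level is now constant on $\mathrm{Anc}(w)$ for each $w\in W$. It varies by at most one on $\mathrm{Anc}(z)$ for every other $z\in Z$, and it is zero on $\mathrm{Anc}(u)$.

Suppose a node of $\mathrm{Anc}(v)$ had level below $h$. Then some relay, and hence some induced relay, would have fewer than $h$ interior terms outside $W$. Lemma 5.1 would give a $d$-connected path on which fewer than $h$ colliders lack a descendant in $W$, contrary to the hypothesis. So all of $\mathrm{Anc}(v)$ has level $h$, and the conclusion of Lemma 6.1 holds with layers $N_0,\dots,N_h$.

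Let $F$ be the event that $f_U(w)=A_Z(w)$ for all $w\in W$. In the subgraph induced by $W$ and its ancestors, the conditioned nodes are exactly those of $W$. Lemma 3.1 applied to that subgraph shows that $F$ is the intersection of the events $\{\bar f_U(w)=A_Z(w)\}$ for $w\in W$. Each of these events depends on a single layer, so the layers remain independent given $F$. Sections 6.2 and 6.3 and the first inequality of Corollary 4.2 now apply under $\mathbf P(\cdot\mid F)$, with $h$ and $p_W$ in place of $k$ and $p$. ∎
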